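# How Much Can Stationarity Tighten Offline Policy Evaluation under Confounding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under memoryless confounding and a sensitivity constraint, confounded fitted Q-evaluation (CFQE) bounds a policy's value from below by letting the transition kernel change at every step. The model-based method of Kausik et al. holds the kernel fixed and can be tighter. We determine, up to absolute constants, how much tighter it can be. Suppose that CFQE certifies a value of at most $\delta H$ over horizon $H$. For a stationary evaluation policy, the model-based bound is $O(H/\log^2(1/\delta))$, and this order is attained at every sensitivity $\Gamma>1$. When both bounds are maximized over time-dependent policies, the answer becomes $\Theta(H/\log(1/\delta))$. For a fixed time-dependent policy, the model-based bound can reach $(1-\delta)H$. With two actions, our upper bounds apply to every valid method. The main tool is a multiscale procedure that rounds a time-varying Markov chain to a stationary one. It also gives a tight comparison of stationary and time-dependent policies in ordinary cost-minimizing MDPs.

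## 1 Introduction

When logged actions depend on unrecorded variables, the data need not determine the value of a new policy. A sensitivity model restricts the transition kernels that could have produced the data. Offline policy evaluation (OPE) then reports the worst value over those kernels.

Kausik et al. [2024] study two ways of doing this for memoryless confounders. CFQE, due to Bruns-Smith [2021], is a dynamic program that selects a worst kernel separately at each step. Their own model-based method assumes stationary dynamics and selects one kernel for the whole episode, at the price of a non-convex program. They prove that it is never looser than CFQE, and find that it is tighter in a gridworld.

Their guarantees place the two bounds within $O(\varepsilon H^2)$ of each other at sensitivity $\Gamma=1+\varepsilon$. Since values lie in $[0,H]$, this says nothing at a fixed sensitivity and a long horizon. We ask three questions.

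- **Q.1.** *If CFQE certifies almost nothing, how much can a method that uses stationarity certify?*
- **Q.2.** *Does it matter whether the evaluation policy is also stationary?*
- **Q.3.** *What changes when the policy is optimized?*

| Setting | Largest model-based bound when CFQE gives at most $\delta H$ | Results |
|---|---|---|
| Stationary policy, fixed or optimized | $\Theta\big(H/\log^2(1/\delta)\big)$ | Theorems 2, 4 |
| Optimized over time-dependent policies | $\Theta\big(H/\log(1/\delta)\big)$ | Theorems 7, 8 |
| Fixed time-dependent policy | at least $(1-\delta)H$ | Theorem 6 |

*Table 1: The gain from stationarity, for $\delta\le 1/2$. All constants are absolute. Upper bounds hold for every instance. Lower bounds hold for every $\Gamma>1$ and all large enough $H$.*

**Paper Structure and Contributions.**

*OPE for Stationary Policies, Section 3:* Our main result is the squared-logarithm law in the first row of Table 1. Equivalently, if the model-based bound is $xH$, then CFQE is at least $He^{-O(1/\sqrt x)}$, and it can be this small. Comparison with a discounted problem gives only one logarithm. The second comes from a new rounding argument, Theorem 3.

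*OPE for Time-Dependent Policies, Section 4:* A short example shows that no such comparison holds for a policy that can read the clock.

*Policy Optimization, Section 5:* For the optimized bounds, one logarithm is the right answer. In the lower bound, a time-dependent policy searches for the weak point of the fixed kernel during the episode.

**Related Work.** The two bounds correspond to the static and dynamic adversaries of robust MDPs. For stationary policies, these adversaries are equivalent over an infinite discounted horizon [Iyengar, 2005; Nilim and El Ghaoui, 2005]. At a fixed discount factor, their finite-horizon gap vanishes as $H$ grows. Bruns-Smith [2021] uses this fact to discuss tightness under confounding, but it does not cover undiscounted episodes. Bruns-Smith and Zhou [2023] develop policy optimization against the dynamic adversary. Ganguly and Ghosh [2025] separate the two adversaries for a policy with an extra memory variable, and Theorem 6 uses the same mechanism with time as the memory.

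Work on horizon-free learning compares stationary and time-dependent policies through discounting [Li et al., 2021; Zhang et al., 2022]. Those results concern reward maximization and visitation counts. We borrow the discounting idea for Theorem 7. To our knowledge, the rates in Table 1 and Corollary 5 are new.

Our lower bounds use a chain of implications, as in the electronic mail game [Rubinstein, 1989] and in the integrality gap for almost-satisfiable Horn formulas [Guruswami and Zhou, 2012]. Averaging over a threshold is also familiar from that rounding literature, where the tight rate is $1/\log(1/\delta)$.

## 2 Setup and Assumptions

### 2.1 Background

We consider finite sets of observed states, actions and confounders. Episodes have $H$ steps and start at $s_0$. Rewards $r(s,a)$ lie in $[0,1]$. The behavior policy may use the confounder, while evaluation policies may not. Logarithms are natural unless marked otherwise.

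We work in the limit of infinite data. Thus we know the observed behavior policy $\pi_b(a\mid s)$, assumed to lie in $(0,1)$, and the observed transition law $Q(s'\mid s,a)$.

### 2.2 Assumptions on Confounding

**Assumption 1 (Stationary, Memoryless Confounding).** Given the current state $s$, the confounder $u$ is independent of the past. Its conditional law, the behavior policy $\pi_b(a\mid s,u)$ and the transitions $\mathbb P(s'\mid s,a,u)$ do not depend on the step.

**Assumption 2 (Sensitivity).** For all $s,a,u$, the odds of $\pi_b(a\mid s,u)$ are within a factor $\Gamma$ of the odds of $\pi_b(a\mid s)$.

An evaluation policy interacts with the marginal kernel $P(s'\mid s,a)=\sum_u\Pr(u\mid s)\,\mathbb P(s'\mid s,a,u)$. Write $V(\pi,P)$ for its expected return. Define

$$\alpha(s,a)=\pi_b(a\mid s)+\frac{1-\pi_b(a\mid s)}{\Gamma},\qquad \beta(s,a)=\pi_b(a\mid s)+\Gamma\big(1-\pi_b(a\mid s)\big).$$

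Let $\mathcal G_{sa}$ be the set of probability vectors $p$ with

$$\alpha(s,a)\,Q(\cdot\mid s,a)\le p\le\beta(s,a)\,Q(\cdot\mid s,a),$$

and let $\mathcal G=\prod_{s,a}\mathcal G_{sa}$. The two assumptions imply $P\in\mathcal G$ [Kausik et al., 2024].

### 2.3 The Two Bounds

The model-based bound and the CFQE bound are

$$L(\pi)=\min_{P\in\mathcal G}V(\pi,P),\qquad C(\pi)=\min_{P_1,\dots,P_H\in\mathcal G}V\big(\pi,(P_h)_h\big),$$

where $P_h$ is used at step $h$. For a Markov policy, $C(\pi)=C_1(s_0)$ is computed by the CFQE recursion

$$C_{H+1}=0,\qquad C_h(s)=\sum_a\pi_h(a\mid s)\Big[r(s,a)+\min_{p\in\mathcal G_{sa}}p\cdot C_{h+1}\Big].\tag{1}$$

Clearly $C(\pi)\le L(\pi)$. With two actions the set $\mathcal G$ is sharp, as Bruns-Smith and Zhou [2023] note. We include a proof in Appendix A.

**Lemma 1 (Sharpness).** *With two actions, every $P\in\mathcal G$ is the marginal kernel of a confounded MDP that satisfies Assumptions 1 and 2 and produces the observed data distribution.*

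With two actions, therefore, no lower bound that is valid under these assumptions can exceed $L(\pi)$.

## 3 OPE for Stationary Policies

### 3.1 An Upper Bound by Rounding

**Theorem 2 (Limit on the Gain from Stationarity).** *Let $\pi_e$ be stationary and $\delta\in(0,1)$. If $C(\pi_e)\le\delta H$, then*

$$L(\pi_e)\le\frac{2800\,H}{\log^2(1/\delta)}.$$

The bound does not involve $\Gamma$, the numbers of states and actions, or a mixing time. The kernel that witnesses it is assembled from CFQE's own minimizers: each state keeps the rows that CFQE chose for it at one particular step. This follows from a general statement about Markov chains.

**Theorem 3 (Rounding to a Stationary Chain).** *Let $M_1,\dots,M_H$ be stochastic matrices on a finite set $\mathcal S$, and let $c_1,\dots,c_H:\mathcal S\to[0,1]$. Suppose that the chain $s_1=s_0$, $s_{h+1}\sim M_h(s_h,\cdot)$ satisfies $\mathbb E\sum_{h\le H}c_h(s_h)\le\delta H$, where $\delta\in(0,1)$. Then there is a map $f:\mathcal S\to\{1,\dots,H\}$ such that the chain from $s_0$ with rows $M_{f(s)}(s,\cdot)$ and costs $c_{f(s)}(s)$ has expected $H$-step cost at most $2800H/\log^2(1/\delta)$.*

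Both theorems are proved in Appendix B, in three steps.

1. We kill the chain at a rate proportional to its cost, so the goal becomes a lifetime $T\ge H$. Minimizing $\mathbb Ee^{k(H-T)}$ has a stationary solution, whose expected shortfall is $O(1/k)$ for suitable $k$. Rare early deaths restrict $k$ to order $\log(1/\delta)/H$. This gives one logarithm.
2. We add a fictitious exit at every state. It pays the state's certainty-equivalent lifetime minus a toll $X$. Exits cap the damage from rare failures at about $X$, which permits a larger $k$.
3. We remove the exits by solving an optimal stopping problem. Averaging over the toll shows that this costs only about $1/(k^2X)$.

Repeating the last two steps at geometrically decreasing scales gives the second logarithm.

### 3.2 A Matching Lower Bound

Write $\theta=(\Gamma-1)/(2\Gamma)$.

**Theorem 4 (Tightness).** *Let $\Gamma>1$ and $\delta\in(0,1/2]$. There is $H_0=O(\theta^{-2}\log^2(1/\delta))$ such that for every $H\ge H_0$, some two-action instance with uniform $\pi_b$ satisfies*

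$$C(\pi_e)\le\delta H\qquad\text{and}\qquad L(\pi_e)\ge\frac{H}{1200\log^2(1/\delta)}$$

*for every stationary $\pi_e$.*

The instance, given in Appendix C, is a chain of $n\approx\log_2(1/\delta)$ links. At each link the adversary either stops or gambles. Stopping concedes reward only if the trajectory arrived early. A gamble either removes all future reward or sends the trajectory to the next link early.

A time-varying adversary gambles only on early trajectories and fails with probability about $2^{-n}$. A stationary adversary must switch from gambling to stopping somewhere. At that link, a fraction of order $1/n$ of the trajectories collects reward of order $H/n$.

The same results have a consequence without confounding.

**Corollary 5 (Stationary Policies in MDPs).** *Consider a finite MDP with stationary transitions and costs in $[0,1]$. If its optimal $H$-step cost is at most $\delta H$, where $\delta\in(0,1/2]$, then some deterministic stationary policy has cost $O(H/\log^2(1/\delta))$. This order cannot be improved, even with randomized stationary policies.*

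*Proof.* Apply Theorem 3 to an optimal deterministic Markov policy. For tightness, take the instance of Theorem 4 and treat rewards as costs. Let the actions at $s$ be the vertices of $\prod_a\mathcal G_{sa}$. Randomized stationary policies then correspond to kernels in $\mathcal G$. ∎

## 4 OPE for Time-Dependent Policies

The model-based method also accepts time-dependent evaluation policies. For these, its advantage can cover nearly the whole range of values.

**Theorem 6 (No Comparison for a Fixed Time-Dependent Policy).** *Let $\Gamma>1$ and $\delta\in(0,1/2]$. For all large enough $H$, some two-action instance with uniform $\pi_b$ and some time-dependent Markov policy $\pi_e$ satisfy $C(\pi_e)\le\delta H$ and $L(\pi_e)\ge(1-\delta)H$.*

The policy challenges the adversary to guess a random delay. The proof is in Appendix C.

## 5 Policy Optimization under Confounding

Let $C^*$ be the maximum of $C(\pi)$ over Markov policies. It is computed by replacing the average over actions in (1) with a maximum. Let $L^*=\sup_\pi L(\pi)$, where $\pi$ may use the whole observed history.

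If the supremum is restricted to stationary policies, Theorems 2 and 4 already give the answer. Without that restriction, Theorem 6 rules out a policy-by-policy comparison. The optimal values are nevertheless related.

**Theorem 7 (Upper Bound for Optimized Values).** *For every $k>0$,*

$$e^{-kC^*/H}+e^{-k(1-L^*/H)}\le1+2e^{-k}.\tag{2}$$

*Consequently $L^*-C^*\le0.55H$. Moreover, if $C^*\le\delta H$ with $\delta\in(0,1)$, then $L^*\le2.2H/\log(1/\delta)$. The same statements hold for $C(\pi_e)$ and $L(\pi_e)$ when $\pi_e$ is stationary.*

For optimized values, no rounding argument can supply a second logarithm.

**Theorem 8 (Tightness for Optimized Values).** *Let $\Gamma>1$ and $\delta\in(0,1/2]$. There is $H_0=O(\theta^{-2}\log^3(1/\delta))$ such that for every $H\ge H_0$, some two-action instance with uniform $\pi_b$ has $C^*\le\delta H$, while a deterministic time-dependent Markov policy $\pi$ has*

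$$L(\pi)\ge\frac{H}{1200\log(1/\delta)}.$$

Both theorems are proved in Appendix D.

## 6 Conclusion and Future Work

We have determined the order of the largest gain from stationarity in three settings. For stationary or optimized policies, CFQE is a vanishing fraction of $H$ only if the model-based bound is too. It can, however, vanish far faster.

The constants are not optimized, and for moderate $\delta$ inequality (2) is numerically stronger than Theorem 2. Our examples use state spaces that grow with $H$. We have not determined the exact largest additive gap, the answer for horizons below $H_0$, or the best bound on $H-C(\pi_e)$ when $H-L(\pi_e)$ is small.

---

## A Sharpness for Two Actions, Proof of Lemma 1

The case $\Gamma=1$ is trivial. For $\Gamma>1$ we use the randomized-response construction familiar from differential privacy [Kairouz et al., 2015].

Fix $s$. For $a\in\{0,1\}$, write $p_a=\pi_b(a\mid s)$, $Q_a=Q(\cdot\mid s,a)$ and

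$$R_a=\frac{P(\cdot\mid s,a)-p_aQ_a}{1-p_a}.$$

Since $P\in\mathcal G$, this is a probability vector with $Q_a/\Gamma\le R_a\le\Gamma Q_a$.

Define a joint law on $(a,u)\in\{0,1\}^2$ by drawing $a\sim p$ and setting $u=a$ with probability $\Gamma/(1+\Gamma)$. This determines $\Pr(u\mid s)$ and $\pi_b(a\mid s,u)$. Each odds ratio in Assumption 2 equals $\Gamma$ or $1/\Gamma$. Set

$$\mathbb P(\cdot\mid s,a,u=a)=\frac{\Gamma Q_a-R_a}{\Gamma-1},\qquad\mathbb P(\cdot\mid s,a,u\ne a)=\frac{\Gamma R_a-Q_a}{\Gamma-1}.$$

Both are probability vectors. Averaging them over the law of $u$ given action $a$ yields $Q_a$, so the data distribution is correct. Averaging over the law of $u$ given the other action yields $R_a$. The marginal kernel is therefore $p_aQ_a+(1-p_a)R_a=P(\cdot\mid s,a)$. ∎

## B Rounding, Proofs of Theorems 2 and 3

### B.1 Survival Processes

A *survival process* has finitely many nodes, a start node, and a finite nonempty set of actions at each node. There are two kinds of action.

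- A *terminal* action ends the process and has a duration in $(-\infty,+\infty]$.
- A *continuing* action has duration $0$ or $1$ and a law for the next node. Every nonzero probability in this law is at least $1/4$.

We require every cycle to contain an action of duration $1$. The lifetime $T$ is the sum of the durations, so $T=\infty$ on a trajectory that never ends. The *shortfall* is $Y=H-T$. Strategies are deterministic and may depend on the history. A strategy is *stationary* if it depends only on the current node.

Fix $k>0$, and let $u^\sigma(v)=\mathbb E_v^\sigma e^{-kT}$ for the process started at $v$. For stationary $\sigma$, let $d$ be the duration of $\sigma(v)$. Define $(\mathcal T_\sigma w)(v)$ to be $e^{-kd}$ if $\sigma(v)$ is terminal, and $e^{-kd}\,\mathbb E\,w(v')$ otherwise, where $v'$ is the next node.

If there are $N$ nodes, any $N$ consecutive continuing actions contain a cycle. Hence the $N$-th powers of these operators, and of their pointwise minimum, are contractions. The standard facts of discounted dynamic programming follow:

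- $\mathcal T_\sigma$ is monotone, and its iterates converge to $u^\sigma$ from any starting function.
- Some stationary strategy $\sigma^*$ minimizes $u^\sigma(v)$ over all strategies, simultaneously for all $v$.

We call $\sigma^*$ *$k$-optimal*. Write $u^*$ for its value and $U(v)=-k^{-1}\log u^*(v)$.

We measure a strategy, from the start node, by

$$\ell_k(\sigma)=\mathbb E^\sigma\frac{(e^{kY}-1)_+}{k}.$$

This is nondecreasing in $k$ and satisfies

$$\mathbb E^\sigma Y_+\le\ell_k(\sigma),\qquad k\ell_k(\sigma)\le\mathbb E^\sigma e^{kY}\le1+k\ell_k(\sigma).\tag{3}$$

### B.2 Adding and Removing Exits

Given a survival process $\mathcal N$ and $k,X>0$, form $\mathcal N[k,X]$ by adding to each node $v$ a terminal action of duration $U(v)-X$. We call this action the *exit*. Here $U$ is computed in $\mathcal N$ with parameter $k$.

**Lemma 9 (Exits Cap the Shortfall).** *Let $B>0$. Suppose a strategy in $\mathcal N$ has $Y\le B$ almost surely and $\Pr(Y>0)\le p\le e^{-kB}$. Then some strategy in $\mathcal N[k,X]$ has $Y\le X+k^{-1}\log5$ almost surely and $\Pr(Y>0)\le pe^{kB}$.*

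*Proof.* Run the given strategy, and let $\mathcal F_i$ record the nodes $v_0,\dots,v_i$. The martingale $Z_i=\Pr(Y>0\mid\mathcal F_i)$ satisfies $Z_0\le p$. It also satisfies $Z_{i+1}\le4Z_i$, because every possible transition has probability at least $1/4$.

Let $I$ be the first index with $Z_I\ge e^{-kB}$. Then $Z_I\le4e^{-kB}$, and Doob's inequality gives $\Pr(I<\infty)\le pe^{kB}$. A trajectory with $Y>0$ terminates, and $Z=1$ at its last node. Thus $Y\le0$ whenever $I=\infty$.

The new strategy follows the old one and takes the exit at index $I$. Let $t$ be the time elapsed by then. By the optimality of $u^*$,

$$e^{k(H-t-U(v_I))}\le\mathbb E[e^{kY}\mid\mathcal F_I]\le1+e^{kB}Z_I\le5.$$

So the new shortfall, $H-t-U(v_I)+X$, is at most $X+k^{-1}\log5$. ∎

**Lemma 10 (Exits Are Cheap to Remove).** *For every stationary $\sigma'$ in $\mathcal N[k,X]$ there is a stationary $\sigma$ in $\mathcal N$ with*

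$$\ell_k(\sigma)\le\Big(1+\frac1{kX}\Big)\ell_k(\sigma')+\frac1{k^2X}.$$

*Proof.* **A family of stopping problems.** Let $E_0$ be the set of nodes at which $\sigma'$ takes the exit. For $x\in[0,X]$, define a survival process $\mathcal N_x$ on the same nodes. Every node $v$ has a terminal action of duration $U(v)-x$. Each $v\notin E_0$ also has the action $\sigma'(v)$.

A stationary strategy in $\mathcal N_x$ is specified by the set $E\supseteq E_0$ on which it takes the new terminal action. Follow $\sigma'$ from the start node. Let $v_E$ be the first node reached in $E$, and $t_E$ the time elapsed by then. Put

$$a(E)=\mathbb E^{\sigma'}\big[e^{kY};\ E\text{ is not reached}\big],\qquad b(E)=\mathbb E^{\sigma'}\big[e^{k(H-t_E)}u^*(v_E);\ E\text{ is reached}\big].$$

The minimum of $\mathbb Ee^{kY}$ in $\mathcal N_x$ is

$$F(x)=\min_{E\supseteq E_0}\big\{a(E)+e^{kx}b(E)\big\}.$$

**Choosing the toll.** The function $F$ is nonnegative, continuous and piecewise smooth. At $x=X$, the choice $E=E_0$ reproduces $\sigma'$, so $F(X)\le1+k\ell_k(\sigma')$ by (3). Since $\int_0^XF'\le F(X)$, there is a point $x\in(0,X)$ at which $F$ is differentiable and $F'(x)\le F(X)/X$.

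Fix this $x$, and let $E$ describe a $k$-optimal strategy in $\mathcal N_x$. The function $y\mapsto a(E)+e^{ky}b(E)$ lies above $F$ and touches it at $x$. Their derivatives therefore agree there, which gives

$$e^{kx}b(E)=\frac{F'(x)}k\le\frac{1+k\ell_k(\sigma')}{kX}.\tag{4}$$

**A strategy without exits.** Let $\sigma^*$ be $k$-optimal in $\mathcal N$. Define $\sigma=\sigma^*$ on $E$ and $\sigma=\sigma'$ off $E$. As $E\supseteq E_0$, this is a stationary strategy in $\mathcal N$.

Let $w(v)$ be the optimal value of $\mathbb E_ve^{-kT}$ in $\mathcal N_x$. Then $w\le e^{kx}u^*$ everywhere, with equality on $E$. Off $E$ we have $\mathcal T_\sigma w=w$. On $E$, using $x\ge0$ when the action is terminal,

$$\mathcal T_\sigma w\le e^{kx}\,\mathcal T_{\sigma^*}u^*=e^{kx}u^*=w.$$

Iterating $\mathcal T_\sigma$ gives $u^\sigma\le w\le e^{kx}u^*$.

**Its shortfall.** The strategies $\sigma$ and $\sigma'$ agree until $E$ is reached. Trajectories that never reach $E$ thus contribute at most $\ell_k(\sigma')$ to $\ell_k(\sigma)$. By the strong Markov property, the others contribute at most

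$$\frac1k\,\mathbb E^{\sigma'}\big[e^{k(H-t_E)}u^\sigma(v_E);\ E\text{ is reached}\big]\le\frac{e^{kx}b(E)}k.$$

Now apply (4). ∎

### B.3 Combining the Scales

**Proposition 11.** *Let $n>0$. If some strategy in a survival process has $Y\le H$ almost surely and $\Pr(Y>0)\le e^{-n}$, then some stationary strategy has $\mathbb EY_+\le696H/n^2$.*

*Proof.* For $j\ge0$, set

$$n_j=\frac n{2^{j+1}},\qquad B_j=\frac H{8^j},\qquad k_j=\frac{n_j}{B_j},\qquad X_j=\frac{B_j}{16}.$$

The $k_j$ increase with $j$, and $B_j/n_j^2=4\cdot2^{-j}H/n^2$. Let $J$ be the least index with $n_J<32$. Let $\mathcal N_0$ be the given process, and put $\mathcal N_{j+1}=\mathcal N_j[k_j,X_j]$ for $j<J$.

**Adding exits.** We claim that for each $j\le J$, some strategy in $\mathcal N_j$ has $Y\le B_j$ and $\Pr(Y>0)\le e^{-2n_j}$. For $j=0$ this is the hypothesis. If it holds for some $j<J$, Lemma 9 gives a strategy in $\mathcal N_{j+1}$ with $\Pr(Y>0)\le e^{-n_j}=e^{-2n_{j+1}}$ and

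$$Y\le B_j\Big(\frac1{16}+\frac{\log5}{32}\Big)\le B_{j+1}.$$

This proves the claim.

**The finest scale.** Let $\sigma_J$ be $k_J$-optimal in $\mathcal N_J$. By the claim, $\mathbb E^{\sigma_J}e^{k_JY}\le1+e^{-2n_J}e^{n_J}\le2$. Hence

$$\ell_{k_J}(\sigma_J)\le\frac{2B_J}{n_J}\le\frac{64B_J}{n_J^2}=\frac{256\cdot2^{-J}H}{n^2}.$$

**Removing exits.** For $j=J-1,\dots,0$, apply Lemma 10 and use $\ell_{k_j}\le\ell_{k_{j+1}}$. We obtain stationary strategies $\sigma_j$ in $\mathcal N_j$ with

$$\ell_{k_j}(\sigma_j)\le\Big(1+\frac{16}{n_j}\Big)\ell_{k_{j+1}}(\sigma_{j+1})+\frac{64\cdot2^{-j}H}{n^2}.$$

The $n_j$ halve at each step and are at least $32$ for $j<J$. So $\sum_{j<J}16/n_j\le1$, and the product of the leading factors is at most $e$. By (3),

$$\mathbb E^{\sigma_0}Y_+\le\frac{eH}{n^2}\Big(256\cdot2^{-J}+\sum_{j<J}64\cdot2^{-j}\Big)\le\frac{256e\,H}{n^2}\le\frac{696H}{n^2}.\qquad∎$$

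### B.4 Proof of Theorem 3

**The survival process.** At each $s\in\mathcal S$, offer actions $i=1,\dots,H$. Action $i$ kills the process, with no time elapsed, with probability

$$\gamma_i(s)=\min\Big\{1,\frac{c_i(s)}{\sqrt\delta\,H}\Big\}.$$

Otherwise one unit of time passes, and the next state is drawn from $M_i(s,\cdot)$.

Auxiliary nodes with one action each put this in the form of Section B.1. Any finite law can be sampled by a sequence of two-way draws of duration zero. A draw whose rarer outcome has probability $q\in(0,1/4)$ is replaced by $d$ fair draws that must all succeed, followed by one draw with success probability $2^dq\in[1/4,1/2)$. Death is a terminal action of duration zero. Stationary strategies in the resulting process are exactly the maps $f:\mathcal S\to\{1,\dots,H\}$.

**Applying Proposition 11.** Consider the strategy that plays action $h$ at step $h\le H$, and anything afterwards. It has $Y\le H$. A union bound along the chain without killing gives

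$$\Pr(T<H)\le\sum_{h\le H}\mathbb E\gamma_h(s_h)\le\sqrt\delta.$$

With $n=\frac12\log(1/\delta)$, Proposition 11 yields a map $f$ with $\mathbb E(H-T)_+\le2784H/\log^2(1/\delta)$.

**Returning to costs.** Run the stationary chain defined by $f$, and let it continue after the killing. Write $c(s)=c_{f(s)}(s)$ and $\gamma(s)=\gamma_{f(s)}(s)$. The cost of the first $H$ steps is at most

$$\sum_{h\le T}c(s_h)+(H-T)_+.$$

At a survived step, $\gamma(s_h)<1$, so $c(s_h)=\sqrt\delta H\gamma(s_h)$. Also

$$\mathbb E\sum_{h\le T}\gamma(s_h)\le\mathbb E\sum_{h\le T+1}\gamma(s_h)=\Pr(T<\infty)\le1.$$

The first term therefore has expectation at most $\sqrt\delta H$. Since $\sqrt\delta\log^2(1/\delta)\le16e^{-2}<3$, the theorem follows. ∎

### B.5 Proof of Theorem 2

Let $P_1,\dots,P_H$ attain $C(\pi_e)$. Apply Theorem 3 with

$$M_h(s,\cdot)=\sum_a\pi_e(a\mid s)P_h(\cdot\mid s,a),\qquad c_h(s)=\sum_a\pi_e(a\mid s)r(s,a).$$

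The kernel $P(\cdot\mid s,a)=P_{f(s)}(\cdot\mid s,a)$ lies in the product set $\mathcal G$. Because $\pi_e$ is stationary, $V(\pi_e,P)$ is the expected cost of the rounded chain. ∎

## C Lower Bounds for OPE

### C.1 Building Blocks

All instances have two actions and uniform $\pi_b$. Thus $\alpha=1-\theta\ge1/2$ and $\beta=(1+\Gamma)/2\ge1+\theta$. In particular, every kernel in $\mathcal G$ gives each transition at least half its observed probability, and deterministic rows cannot be changed. Unless stated otherwise, both actions at a state have the same observed row.

There are two absorbing states, $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. *Time* means the number of completed steps, so entering $\top$ at time $\tau$ gives return $(H-\tau)_+$. A *corridor* is a deterministic path used to create a delay.

A *question* of odd length $m$ makes $m$ coin tosses, each fair under $Q$. Its states record the numbers of tosses and heads so far. The majority selects one of two outgoing states, which we call its *answer*. In a *forced* question, both majorities give the same answer. We use two properties.

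1. A time-varying kernel can *aim* a question at an answer that depends on its entry time. Indeed, the entry time is a function of the current step and state, and each toss can favor the target with probability $(1+\theta)/2$. By Hoeffding's inequality, an unforced question misses its target with probability at most $\eta=e^{-m\theta^2/2}$.
2. Suppose the kernel is stationary and the policy is stationary inside the question. Then the answer is independent of the history before entry, including the entry time.

For Theorems 4 and 8, set

$$n=\lceil\log_2(2/\delta)\rceil\le3\log_2(1/\delta).$$

Let $m$ be the least odd integer with $2n(n+1)\eta\le2^{-n}$. Then $m=O(n/\theta^2)$.

### C.2 Proof of Theorem 4

Let $H\ge H_0=4n(m+1)$. Put $w=\lfloor H/(2n)\rfloor$ and $\tau_i=1+iw$. Then $w\ge2(m+1)$ and $w\ge H/(4n)$.

**Environment.** There are questions $0,\dots,n$, with answers *stop* and *gamble*. Question $0$ is forced to gamble and question $n$ is forced to stop.

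- From $s_0$, an index $i\in\{0,\dots,n-1\}$ is drawn uniformly. A corridor then enters question $i$ at time $\tau_i$.
- Stopping at question $i$ leads to $\top$ through a corridor of $H-\tau_i-m\ge0$ states. If the question was entered at time $\tau$, the return is $(\tau_i-\tau)_+$.
- Gambling at question $i$ leads to a state that tosses a fair coin between $\bot$ and question $i+1$.

Call a visit to question $i$ *early* if it begins before time $\tau_i$. A trajectory that enters question $i$ by time $\tau_i$, gambles, and survives the coin reaches question $i+1$ early by at least $w-m-1\ge w/2$.

**CFQE bound.** Aim early visits at gamble and all other visits at stop. Leave the remaining rows unchanged. Some question misses its target with probability at most $(n+1)\eta\le2^{-n}$.

Suppose none does. A trajectory with initial index $i\ge1$ then stops at once and has return zero. A trajectory with initial index $0$ has positive return only if it survives $n$ fair coins. Hence $C(\pi_e)\le2\cdot2^{-n}H\le\delta H$.

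**Model-based bound.** Fix $P\in\mathcal G$, and let $g_i$ be the probability that question $i$ answers gamble. Thus $g_0=1$ and $g_n=0$.

Consider the event that the initial index is $i$, question $i$ gambles, the coin is survived, and question $i+1$ stops. It has probability at least $\frac1{2n}\cdot g_i\cdot\frac14\cdot(1-g_{i+1})$ and gives return at least $w/2$. These events are disjoint, so

$$V(\pi_e,P)\ge\frac w{16n}\sum_{i=0}^{n-1}g_i(1-g_{i+1})\ge\frac w{16n}\sum_{i=0}^{n-1}(g_i-g_{i+1})=\frac w{16n}\ge\frac H{64n^2}.$$

Finally, $64(3/\log2)^2<1200$. ∎

### C.3 Proof of Theorem 6

**Environment.** Choose $K=2^d\ge2\beta/\delta$, and choose $m$ so that $d\eta\le\delta$. From $s_0$, an index $i\in\{1,\dots,K\}$ is drawn uniformly. A corridor enters the root of a common binary tree of questions at time $i$. The tree has depth $d$ and leaves $z_1,\dots,z_K$.

At each leaf, one action leads to $\bot$ and the other to $\top$. At $z_j$, the policy $\pi_e$ chooses $\bot$ exactly when the time is $j+dm$, that is, when $i=j$. Elsewhere it plays a fixed action.

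**CFQE bound.** Inside the tree, the step and state determine $i$. A time-varying kernel can therefore aim at $z_i$, and misses with probability at most $d\eta$. So $C(\pi_e)\le\delta H$.

**Model-based bound.** Under a stationary kernel, the leaf is independent of $i$. Each value of $i$ has probability at most $\beta/K$, so $\Pr(i=j)\le\delta/2$. When $i\ne j$, the return is at least $H-K-dm-1$. This is at least $(1-\delta/2)H$ for large $H$, so $L(\pi_e)\ge(1-\delta)H$. ∎

## D Policy Optimization

### D.1 Proof of Theorem 7

For $h\ge1$, let $\omega_h=\int_{(h-1)/H}^{h/H}ke^{-kt}\,dt$. These weights are geometric with ratio $q=e^{-k/H}$. If $x_h\in[0,1]$ and $\sum_{h\le H}x_h=xH$, then

$$e^{-k(1-x)}-e^{-k}\le\sum_{h\ge1}\omega_hx_h\le1-e^{-kx}+e^{-k}.\tag{5}$$

The lower bound places the mass as late as possible among the first $H$ steps. The upper bound places it as early as possible and sets $x_h=1$ afterwards.

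Let $W$ be the unique solution of

$$W(s)=\max_a\Big[r(s,a)+q\min_{p\in\mathcal G_{sa}}p\cdot W\Big].$$

Let $P^\circ$ collect the minimizing rows and $\pi^\circ$ the maximizing actions. Under $P^\circ$, every policy has discounted value at most $W(s_0)$. Under any sequence of kernels in $\mathcal G$, the policy $\pi^\circ$ has discounted value at least $W(s_0)$.

Let $P_1,\dots,P_H$ collect the minimizing rows in the recursion for $C^*$, and extend the sequence arbitrarily within $\mathcal G$. Under this sequence, every policy has $H$-step value at most $C^*$. In particular, $\pi^\circ$ does.

Now take any policy $\pi$, extended arbitrarily beyond step $H$. Its discounted value under $P^\circ$ is at most that of $\pi^\circ$ under $(P_h)_h$. Apply (5) to the two sequences of expected rewards, and use $L(\pi)\le V(\pi,P^\circ)$. This gives

$$e^{-k(1-L(\pi)/H)}-e^{-k}\le1-e^{-kC^*/H}+e^{-k}.$$

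Taking the supremum over $\pi$ proves (2).

At $k=2$, the AM–GM inequality turns (2) into $e^{-1+(L^*-C^*)/H}\le\frac12+e^{-2}$. Hence $L^*-C^*\le0.55H$.

If $C^*\le\delta H$, then (2) implies $e^{kL^*/H}\le2+k\delta e^k$. Take $k=\frac12\log(1/\delta)$, so that $k\delta e^k\le\delta e^{2k}=1$. Then $L^*\le2H\log3/\log(1/\delta)\le2.2H/\log(1/\delta)$.

For a stationary $\pi_e$, replace each maximum over actions by the average under $\pi_e$, and take $\pi=\pi^\circ=\pi_e$. ∎

### D.2 Proof of Theorem 8

Use $n$ and $m$ from Section C.1, and let $H\ge H_0=24n^2(m+1)$. Put $w=\lfloor H/(4n)\rfloor$ and $\tau_t=tw$. Then $w\ge6n(m+1)$ and $w\ge H/(8n)$.

**Environment.** There is a question $(i,t)$ for each *level* $i\in\{0,\dots,n\}$ and each *slot* $t\in\{1,\dots,2n\}$. Level $0$ is forced to gamble and level $n$ is forced to stop. Any move to slot $2n+1$ leads to $\bot$.

From $s_0$, a slot $t$ is drawn uniformly, and a corridor enters question $(n,t)$ at time $\tau_t$. Each answer is a state at which the policy has two actions.

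| Answer at $(i,t)$ | Action | Effect |
|---|---|---|
| stop | cash | corridor of $H-\tau_t-m-1$ states to $\top$ |
| stop | descend | move to $(i-1,t)$ |
| gamble | accept | fair coin between $\bot$ and $(i+1,t+1)$ |
| gamble | pass | move to $(i,t+1)$ |

If the question was entered at time $\tau$, cashing gives return $(\tau_t-\tau)_+$. Call the visit *early* if $\tau<\tau_t$. The slot never decreases, and the level strictly decreases within a slot. So no question is visited twice.

**CFQE bound.** Aim early visits at gamble and all other visits at stop. Leave the remaining rows unchanged. Under any policy, some question misses its target with probability at most $2n(n+1)\eta\le2^{-n}$.

Suppose none does and the return is positive. Then some early visit answers stop, so it is at level $n$. Consider the last visit before it that is not early. Such a visit exists because the first visit is on time. Its successor is early and so lies in a later slot. That visit therefore answered gamble without being early, so it was at level $0$.

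The level rises only when a coin is survived, and then by one. The trajectory has thus survived $n$ coins. Since any failed coin leads to $\bot$, this has probability at most $2^{-n}$. Hence $C^*\le2\cdot2^{-n}H\le\delta H$.

**The policy.** After a visit that is not early, $\pi$ descends on stop and accepts on gamble. After an early visit, it cashes on stop and passes on gamble. Elsewhere it plays a fixed action. The step and state determine whether a visit was early, so $\pi$ is Markov.

**Model-based bound.** Fix $P\in\mathcal G$. Since no question repeats, we may draw all answers in advance, independently of the initial slot and the coins. Condition on these answers.

Let $j(t)\in\{0,\dots,n-1\}$ be the highest level that gambles in slot $t$. Call $t$ *good* if some later slot stops at level $j(t)+1$.

If $t$ is not good, every slot $t'>t$ gambles at level $j(t)+1$, so $j(t')>j(t)$. Thus $j$ is strictly increasing on the slots that are not good, and there are at most $n$ of them. At least $n$ slots are good. Each is the initial slot with probability at least $1/(4n)$.

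From a good initial slot $t$, the policy descends to level $j(t)$ and accepts. It survives the coin with probability at least $1/4$. It then passes along level $j(t)+1$ until it meets a stop, and cashes. The whole route visits at most $3n$ questions and takes at most $3n(m+1)\le w/2$ steps. So every visit after slot $t$ is indeed early, and the return is at least $w/2$. Therefore

$$V(\pi,P)\ge\frac14\cdot\frac14\cdot\frac w2\ge\frac H{256n}\ge\frac H{1200\log(1/\delta)}.\qquad∎$$
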